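# D-CCA with Weak Factors: Rank-Dependent Minimax Rates in Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition-based canonical correlation analysis (D-CCA) splits each of two low-rank signals, observed with noise on $n$ objects, into a common matrix and a distinctive matrix. Its existing theory requires every factor to be strong. We determine the cost of allowing weak factors in a Gaussian model where the noise is independent of the signals and each signal has a bounded regression on the other. Let $\lambda$ bound the signal variances in noise units, let $r_1,r_2$ bound the ranks, and put $m=\min(2r_1-1,2r_2)$. Suppose that the dimensions and $\lambda$ are $O(n)$, and that the ranks are comparable and not too large. Then the minimax error for the first dataset, relative to the signal size, has order $\lambda^{-1/(2m)}/m$ if $2m\le\log\lambda$, and $1/\log\lambda$ otherwise. The soft-thresholding D-CCA estimator attains this rate. For fixed equal ranks $r$ and $\lambda\asymp n$, the rate is $n^{-1/(4r-2)}$, although the signals and their regressions on each other are estimable at rate $n^{-1/2}$. We also give an explicit, completely known model with white noise and geometrically decaying eigenvalues in which no estimator has error of smaller order than $(\log\lambda)^{-3/2}$.

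**Keywords:** approximate factor model, common structure, distinctive structure, minimax lower bound, weak factor.

## 1 Introduction

Studies that measure several types of data on the same objects often seek to separate shared variation from variation specific to one type. For data matrices $\mathbf Y_k\in\mathbb R^{p_k\times n}$, the usual model (Lock et al., 2013) is

$$\mathbf Y_k=\mathbf X_k+\mathbf E_k=\mathbf C_k+\mathbf D_k+\mathbf E_k,\qquad k=1,2,\tag{1}$$

with signal $\mathbf X_k$, common matrix $\mathbf C_k$, distinctive matrix $\mathbf D_k$ and noise $\mathbf E_k$. The D-CCA of Shu, Wang and Zhu (2020) defines this split so that the two distinctive parts are uncorrelated. Their Theorem 3 bounds the estimation error, relative to the signal, by

$$O_P\Bigg(\bigg\{\frac1{\sqrt n}+\sum_{k=1}^2\sqrt{\frac{p_k\log p_k}{n\lambda_1(\boldsymbol\Sigma_k)}}\bigg\}^{1/2}\Bigg),\tag{2}$$

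where $\lambda_1(\boldsymbol\Sigma_k)$ is the largest eigenvalue of the $k$-th signal covariance. The theorem assumes that all nonzero eigenvalues of $\boldsymbol\Sigma_k$ diverge at the same rate.

Observed spectra often decay gradually, so one would like to remove this assumption. For denoising it can be removed, since a factor too weak to detect contributes little to $\mathbf X_k$. This paper asks how much of (2) can be kept for $\mathbf C_k$ and $\mathbf D_k$.

Later developments of D-CCA also keep the signal spectrum well above the noise (Shu and Qu, 2022; Shu, Qu and Zhu, 2022; Shu, 2024; Niu and Luo, 2026). Minimax rates are known for canonical subspaces (Ma and Li, 2020) and for the intersection of signal spaces (Yang and Ma, 2025; Song, Yang and Ma, 2026). The last work needs no bound on condition numbers, but it still requires the weakest factor to exceed the noise level. These results do not cover the D-CCA matrices with weak factors.

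A small example shows the difficulty. Let $g_0,g_1,g_2$ be standardized, with $\operatorname{corr}(g_0,g_1)=\operatorname{corr}(g_1,g_2)=h$ for a small $h>0$, and $\operatorname{corr}(g_0,g_2)=0$. Take the signals $\boldsymbol x_1=(g_0,h^2g_2)^\top$ and $x_2=hg_1$. Each has a bounded regression on the other as $h\to0$. The canonical variables are $(g_0+g_2)/\sqrt2$ and $g_1$, and D-CCA assigns to the leading factor $g_0$ the common part

$$\frac h2\Big(\frac{g_0+g_2}{\sqrt2}+g_1\Big)+O(h^2).$$

Thus $g_2$ enters the data with amplitude $h^2$ and the target with amplitude of order $h$. In a longer chain the last factor is exponentially weaker, while its influence on the target can decay as slowly as the reciprocal of the chain length.

Our main result is that such chains are least favorable. Under the conditions of Theorem 3, we obtain matching bounds whose constants do not depend on the ranks, so they describe the whole transition from polynomial to logarithmic rates. The lower bound limits any extension of (2) to weak factors. The upper bound shows that the estimator of Shu, Wang and Zhu, with all sample canonical correlations retained, reaches this limit. We also show that slow rates persist when the model is known.

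The exponent $1/(4r-2)$ also governs $r$-component mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and our use of interpolation follows the moment comparison method of Wu and Yang. The new ingredient, Proposition S.1, compares the vectors generated by two noncommuting operators and yields the optimal dependence on the rank. Exploiting the corner of $|t|$ through moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We also use the classical links between tridiagonal matrices, moments and matrix functions (Golub and Welsch, 1969; Benzi and Golub, 1999).

Section 2 describes the decomposition, the estimators and the chains. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplementary material that follows the references.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_{(\cdot)}$ for either one. The $\ell$-th singular value is $\sigma_\ell$, the pseudoinverse is $\mathbf M^\dagger$, and $|\mathbf J|=(\mathbf J^2)^{1/2}$ for symmetric $\mathbf J$. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. Logarithms are natural. The positive constants $K$ and $\kappa$ may change from line to line.

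## 2 D-CCA and Chains of Factors

The columns in (1) are i.i.d. copies of mean-zero vectors $\boldsymbol y_k=\boldsymbol x_k+\boldsymbol e_k=\boldsymbol c_k+\boldsymbol d_k+\boldsymbol e_k$. Write $\boldsymbol\Sigma_k=\operatorname{cov}(\boldsymbol x_k)$ and $\boldsymbol\Sigma_{12}=\operatorname{cov}(\boldsymbol x_1,\boldsymbol x_2)$. A symbol without the subscript $k$ stacks the two datasets. By symmetry, we state results for the first dataset only.

### 2.1 The common and distinctive matrices

D-CCA can be defined in any real Hilbert space $\mathcal H$. Give $\mathcal H^p$ the norm $\|\boldsymbol v\|^2=\sum_i\|v_i\|^2$, and let operators on $\mathcal H$ act entrywise. Such operators commute with left multiplication by a matrix.

For $\boldsymbol x_k\in\mathcal H^{p_k}$, let $P_k$ be the orthogonal projection onto the span of its entries. The two spans have orthonormal bases $\{z_{1\ell}\}$ and $\{z_{2\ell}\}$ of canonical variables, with

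$$P_2z_{1\ell}=\cos\theta_\ell\,z_{2\ell},\qquad P_1z_{2\ell}=\cos\theta_\ell\,z_{1\ell}.$$

The angles $\theta_\ell\in[0,\pi/2]$ are nondecreasing, and we set $\theta_\ell=\pi/2$ beyond the smaller of the two dimensions. Equations (15) and (16) of Shu, Wang and Zhu (2020) amount to $\boldsymbol c_1=T\boldsymbol x_1$ and $\boldsymbol d_1=\boldsymbol x_1-\boldsymbol c_1$, where $T$ is the linear map given by

$$Tz_{1\ell}=\Big(1-\tan\frac{\theta_\ell}2\Big)\frac{z_{1\ell}+z_{2\ell}}2=\frac{\cos\theta_\ell\,z_{1\ell}+P_2z_{1\ell}}{1+\cos\theta_\ell+\sin\theta_\ell}.\tag{3}$$

The targets $\mathbf C_1$ and $\mathbf D_1$ consist of the $n$ realizations of $\boldsymbol c_1$ and $\boldsymbol d_1$ when $\mathcal H$ is the space of mean-zero random variables with the covariance inner product.

Canonical variables cannot be recovered when they involve very weak factors, so we need a formula that avoids them. Put

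$$A_+=P_1+P_2-I,\qquad A_-=P_1-P_2 .$$

These self-adjoint operators are standard in the study of two projections (Avron, Seiler and Simon, 1994). They satisfy $A_+^2+A_-^2=I$ and hence have norm at most one.

**Proposition 1.** *There are Lipschitz functions $\phi_+,\phi_-$ on $\mathbb R$, vanishing outside $[-1,1]$, such that for every $\mathcal H$, $\boldsymbol x_1$ and $\boldsymbol x_2$,*

$$\boldsymbol c_1=\phi_+(A_+)\boldsymbol x_1+\phi_-(A_-)\boldsymbol x_1 .$$

### 2.2 Plug-in estimators

Let $\widetilde{\mathbf X}_k$ be an estimator of $\mathbf X_k$ computed from $\mathbf Y_k$ alone. Apply (3) to the rows of $\widetilde{\mathbf X}_1$ and $\widetilde{\mathbf X}_2$ in $\mathcal H=\mathbb R^n$, with inner product $\boldsymbol u^\top\boldsymbol v/n$. This gives the *plug-in estimators* $\widetilde{\mathbf C}_1$ and $\widetilde{\mathbf D}_1=\widetilde{\mathbf X}_1-\widetilde{\mathbf C}_1$.

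The soft-thresholding denoiser of Shu, Wang and Zhu keeps the leading $r_k$ pairs of singular vectors of $\mathbf Y_k$. It replaces $\sigma_\ell(\mathbf Y_k)$ by $\{\sigma_\ell^2(\mathbf Y_k)-\beta_k\}_+^{1/2}$, where

$$\beta_k=\frac{p_k\sum_{\ell>r_k}\sigma_\ell^2(\mathbf Y_k)}{np_k-nr_k-p_kr_k}.\tag{4}$$

With this denoiser, $\widetilde{\mathbf C}_1$ and $\widetilde{\mathbf D}_1$ are exactly the two terms in their equation (26).

### 2.3 Chains of factors

Fix $N\ge1$, $0<h\le1/4$, $0<q\le1/2$ and weights $b_1,\dots,b_N\in(0,1]$. Let $\mathbf J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,N$, with zero diagonal and $J_{j-1,j}=b_j$. Then $\|\mathbf J\|_2\le2$. Put

$$(g_0,\dots,g_N)^\top\sim\mathcal N(\mathbf 0,\mathbf I+h\mathbf J),\qquad s_j=\tfrac12\sqrt\lambda\,q^j,$$

$$\boldsymbol x_1=(s_jg_j)_{j\text{ even}},\qquad\boldsymbol x_2=(s_jg_j)_{j\text{ odd}},\tag{5}$$

padded with zeros to the required dimensions. The factors alternate between the two datasets, and each is correlated only with its neighbors.

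## 3 Theoretical Properties

Throughout, $n\ge2$ and $1\le r_k\le p_k$.

**Assumption 1.** *The class $\mathcal P=\mathcal P(r_1,r_2,\lambda,L)$ consists of the models satisfying the following conditions for $k=1,2$.*

*(I) The vectors $\boldsymbol x$ and $\boldsymbol e$ are independent, mean-zero and Gaussian, and $\|\operatorname{cov}(\boldsymbol e_k)\|_2\le1$.*

*(II) $\operatorname{rank}(\boldsymbol\Sigma_k)\le r_k$ and $\operatorname{tr}(\boldsymbol\Sigma_k)\le\lambda$.*

*(III) The regression matrices $\mathbf M_1=\boldsymbol\Sigma_{12}\boldsymbol\Sigma_2^\dagger$ and $\mathbf M_2=\boldsymbol\Sigma_{12}^\top\boldsymbol\Sigma_1^\dagger$ satisfy $\|\mathbf M_k\|_2\le L$.*

Condition (III) replaces the strong-factor assumption. It prevents a faint factor of one dataset from predicting a strong factor of the other.

Without (III), uniformly consistent estimation is impossible even at rank one. Take independent standard normal variables $g,\xi$, let $x_1=\sqrt\lambda\,g$, and compare $x_2=\eta g$ with $x_2'=\eta g+\xi/2$. The observations coincide if the first model counts $\xi/2$ as noise. Yet $c_1=x_1$, while $c_1'\to0$ as $\eta\to0$.

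We measure error relative to the signal size by

$$R(\widehat{\mathbf C}_1)=\frac{\mathbb E\|\widehat{\mathbf C}_1-\mathbf C_1\|_{(\cdot)}}{\sqrt{n\lambda}} .$$

**All four theorems below hold in both norms, and also with $\mathbf D_1$ in place of $\mathbf C_1$.** Define

$$m=\min(2r_1-1,\,2r_2),\qquad\Psi_m(\lambda)=\max_{1\le j\le m}\frac{\lambda^{-1/(2j)}}{j}.$$

For $\lambda\ge100$, $\Psi_m(\lambda)$ equals $\lambda^{-1/(2m)}/m$ when $2m\le\log\lambda$, and has order $1/\log\lambda$ otherwise.

**Theorem 1 (Lower bound).** *There is an absolute constant $\kappa>0$ such that, for all $\lambda\ge100$, $L>0$, and all sample sizes, dimensions and ranks,*

$$\inf_{\widehat{\mathbf C}_1}\sup_{\mathcal P}R(\widehat{\mathbf C}_1)\ge\kappa\min(L,1)\,\Psi_m(\lambda).$$

The next theorem transfers the accuracy of any denoiser to the decomposition.

**Theorem 2 (Upper bounds).** *Consider a model in $\mathcal P$ and a plug-in estimator from Subsection 2.2. Let $\varepsilon\le1/2$ satisfy*

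$$\varepsilon\ge\frac1{\sqrt n}+\sum_{k=1}^2\Bigg\{\frac{\mathbb E\|\widetilde{\mathbf X}_k-\mathbf X_k\|_F}{\sqrt{n\lambda}}+\sqrt{\frac{\mathbb E\operatorname{rank}(\widetilde{\mathbf X}_k)}n}\Bigg\}.\tag{6}$$

*The following bounds hold with $K$ depending only on $L$.*

*(a) For all ranks, $R(\widetilde{\mathbf C}_1)\le K/\log(1/\varepsilon)$.*

*(b) If $\operatorname{rank}(\widetilde{\mathbf X}_k)\le r_k$ for $k=1,2$ and $\varepsilon\le K^{-m}$, then $R(\widetilde{\mathbf C}_1)\le K\varepsilon^{1/m}/m$.*

*(c) $R(\widetilde{\mathbf C}_1)\le K'\varepsilon$, where $K'$ depends only on $L$ and the set of population canonical correlations.*

**Theorem 3 (Minimax rate).** *Fix $L>0$ and $\kappa_0\ge1$. Suppose that $\lambda$ is sufficiently large in terms of $L$ and $\kappa_0$, and that*

$$\max(p_1,p_2,\lambda)\le\kappa_0n,\qquad4r_k\le\min(n,p_k),\qquad\max(r_1,r_2)\le\min(\kappa_0r_1,\kappa_0r_2,\sqrt\lambda).$$

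*Then, with constants depending only on $L$ and $\kappa_0$,*

$$\inf_{\widehat{\mathbf C}_1}\sup_{\mathcal P}R(\widehat{\mathbf C}_1)\asymp\Psi_m(\lambda).$$

*The plug-in estimator based on (4) attains this rate.*

For $p_1\asymp p_2\asymp\lambda\asymp n$, Theorem 3 gives the following rates.

| $(r_1,r_2)$ | $(1,1)$ | $(2,1)$ | $(2,2)$, $(2,3)$ | $(3,2)$ | $(r,r)$, $r$ fixed | $(r,r)$, $r\asymp\log n$ |
|---|---|---|---|---|---|---|
| Minimax rate | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/(4r-2)}$ | $1/\log n$ |

In every column, the signal $\mathbf X_1$ and the regression fit $\mathbf M_1\mathbf X_2$ are estimable with risk $O(\sqrt{\max(r_1,r_2)/n})$, by Lemma S.3 and the proof of Theorem 3. The loss of accuracy therefore occurs in the decomposition step.

In the same regime, (2) has order $(\log n/n)^{1/4}$ when both leading eigenvalues have order $\lambda$. This rate cannot hold uniformly once weak factors are admitted, even at ranks $(2,3)$. To see this, take the two chains with $N=3$ in the proof of Theorem 1 and append to the second signal an independent coordinate of variance $\lambda/4$. The vector $\boldsymbol c_1$ is unchanged, both leading eigenvalues equal $\lambda/4$, and the lower bound has order $n^{-1/6}$.

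For fixed ranks, the hardest models have canonical correlations that shrink as $\lambda$ grows. Theorem 2(c) shows that they must vary with $\lambda$: if the ranks and correlations are both fixed, the rate in this regime is $n^{-1/2}$.

Theorem 1 exploits uncertainty about how much variance is noise. Slow rates remain when the whole model is known.

**Theorem 4 (Known models).** *Let $\boldsymbol e\sim\mathcal N(\mathbf 0,\mathbf I)$, and allow estimators to use the true model. There is an absolute constant $\kappa>0$ with the following properties.*

*(a) Let $N\le m$ be a positive even integer and let $1\le\mu\le4^{-N-1}\lambda$. Some model in $\mathcal P$ has smallest nonzero signal eigenvalue $\mu$ and satisfies*

$$\inf_{\widehat{\mathbf C}_1}R(\widehat{\mathbf C}_1)\ge\frac{\kappa\min(L,1)}{N\sqrt\mu}\Big(\frac\mu\lambda\Big)^{1/(2N)}.$$

*(b) Take the chain (5) with $p_1=p_2=p$, $N=2p-1$, all $b_j=1$, $h=1/4$ and $q=1/2$. This model belongs to $\mathcal P(p,p,\lambda,1)$. For all sufficiently large $\lambda$, all $p\ge4\log\lambda$ and all $n$,*

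$$\inf_{\widehat{\mathbf C}_1}R(\widehat{\mathbf C}_1)\ge\kappa(\log\lambda)^{-3/2}.$$

When $r_1>r_2$ are fixed, part (a) with $N=m$ and $\mu=1$ already gives the rate of Theorem 3. In part (b), the nonzero correlations between factors all equal $1/4$, and successive eigenvalues of each signal fall by a factor of 16. Keeping the observed coordinates with $s_j\ge1$ recovers both signals with risk $O(\sqrt{\log\lambda/\lambda})$. Nevertheless, error $\delta$ for the common matrix requires $\lambda\ge\exp(\kappa\delta^{-2/3})$.

## 4 Discussion

In the Gaussian model studied here, approximate low rank suffices for accurate denoising but can give only logarithmic accuracy for D-CCA. The cause is that, as a function of the signed correlation $\rho$, the common part of a variable contains a term proportional to $|\rho|$ near zero. Through this corner, the leading factor depends on distant factors of negligible variance.

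Three questions remain open. First, Theorems 1 and 2 allow arbitrary dimensions, but their polynomial rates need not match when $p_k\gg n$ or $\lambda\gg n$. Second, for the model in Theorem 4(b) with $n\ge\lambda$, we place the optimal risk only between the orders $(\log\lambda)^{-3/2}$ and $(\log\lambda)^{-1}$. Third, our upper bounds use Gaussian signals that are independent of the noise, and it would be useful to relax this. The lower bounds automatically apply to any larger class of models.

---

# Supplementary Material

## S.1 Proofs of the Lower Bounds

We first record some properties of the chain (5). Its total signal variance is at most $\lambda/3$. The even factors are orthonormal, as are the odd ones. The nonzero entries of $\mathbf M_1$ and $\mathbf M_2$ are therefore $hJ_{ij}s_i/s_j$ with $|i-j|=1$. There are at most two in each row and column, so

$$\|\mathbf M_k\|_2\le2h/q.\tag{S.1}$$

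On the span of $\boldsymbol x_1$, the operator $P_1P_2$ has eigenvectors $z_{1\ell}$ with eigenvalues $\cos^2\theta_\ell$. Its matrix in the basis of even factors is the even block of $h^2\mathbf J^2$, and $\mathbf J^2$ has no entries linking even and odd indices. By (3),

$$P_1Tz_{1\ell}=\tfrac12(1+\cos\theta_\ell-\sin\theta_\ell)z_{1\ell}.$$

Write $1-\sqrt{1-u}=\sum_{i\ge1}a_iu^i$, where $a_i>0$ and $\sum_ia_i=1$. For even $j$, we obtain

$$\gamma_j:=\operatorname{cov}(Tg_0,g_j)=\frac h2|\mathbf J|_{0j}+\frac12\sum_{i\ge1}a_ih^{2i}(\mathbf J^{2i})_{0j}.\tag{S.2}$$

Since $(\mathbf J^{2i})_{0j}=0$ for $2i<j$,

$$2|\gamma_j|\ge h\,\big||\mathbf J|_{0j}\big|-(2h)^j.\tag{S.3}$$

The first coordinate of $\boldsymbol c_1$ is $s_0Tg_0$.

**Lemma S.1.** *(i) Let $b_1=b_N=N^{-1/2}$ and $b_j=1$ otherwise. Obtain $\mathbf J'$ from $\mathbf J$ by dividing $b_N$ by $\sqrt2$. Then $\big||\mathbf J|_{00}-|\mathbf J'|_{00}\big|\ge1/(400N)$. If $N$ is even, also $\big||\mathbf J|_{0N}\big|\ge1/(400N)$.*

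*(ii) Let all $b_j=1$ and let $N$ be odd. Then $\big||\mathbf J|_{0j}\big|\ge1/(100j^2)$ for even $j$ with $2\le j\le(N+1)/3$.*

*Proof.* For $t>0$, let $Q_j$ be the determinant of the block of $t\mathbf I+\mathrm i\mathbf J$ with indices $j,\dots,N$. Then

$$Q_{N+1}=1,\qquad Q_N=t,\qquad Q_j=tQ_{j+1}+b_{j+1}^2Q_{j+2}>0 .$$

By Cramer's rule, the $(0,j)$ entry of $(t\mathbf I+\mathrm i\mathbf J)^{-1}$ is $(-\mathrm i)^jb_1\cdots b_jQ_{j+1}/Q_0$. The identity $|u|=\frac2\pi\int_0^\infty\{1-t\operatorname{Re}(t+\mathrm iu)^{-1}\}\,dt$ gives

$$|\mathbf J|_{00}=\frac2\pi\int_0^\infty\Big(1-\frac{tQ_1}{Q_0}\Big)dt,\qquad\big||\mathbf J|_{0j}\big|=\frac2\pi\,b_1\cdots b_j\int_0^\infty\frac{tQ_{j+1}}{Q_0}\,dt\tag{S.4}$$

for even $j\ge2$.

(i) Put $W_j=Q_{j+1}Q_j'-Q_{j+1}'Q_j$, where primes refer to $\mathbf J'$. The recursion gives $W_{N-1}=-tb_N^2/2$ and $W_j=-b_{j+1}^2W_{j+1}$ for $j\le N-2$. Hence $W_0=(-1)^Nt/(2N^2)$, which has constant sign.

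For $t\le1/N$, downward induction gives $Q_j\le(1+t)^{N-j}/N\le3/N$ for $1\le j\le N$. Thus $Q_0=tQ_1+Q_2/N\le6/N^2$, a bound that also holds for $N=1$. Moreover, $Q_0'\le Q_0$. Therefore

$$\big||\mathbf J|_{00}-|\mathbf J'|_{00}\big|=\frac2\pi\int_0^\infty\frac{t|W_0|}{Q_0Q_0'}\,dt\ge\frac2\pi\int_0^{1/N}\frac{N^2t^2}{72}\,dt=\frac1{108\pi N}.$$

For even $N$, (S.4) similarly gives $\big||\mathbf J|_{0N}\big|\ge\frac2\pi\int_0^{1/N}(Nt/6)\,dt=1/(6\pi N)$.

(ii) Let $a>1$ solve $a-1/a=t$, so that $1+t/2\le a\le1+t$. Solving the recursion gives

$$\frac{Q_{j+1}}{Q_0}=\frac{a^{N+1-j}-a^{-(N+1-j)}}{a^{N+2}+a^{-(N+2)}}\ge\frac{1-a^{-2(N+1-j)}}{2a^{j+1}}.$$

For $1/(2j)\le t\le1/j$, we have $a^{j+1}\le4$ and $a^{2(N+1-j)}\ge1+(N+1-j)t\ge2$. The ratio is then at least $1/16$. Integrating over this interval in (S.4) gives the lower bound $3/(64\pi j^2)$. □

**Proof of Theorem 1.** Let $N\le m$ attain the maximum defining $\Psi_m(\lambda)$. The function $\lambda^{-1/(2j)}/j$ decreases for $j\ge\frac12\log\lambda$. Since $\lambda\ge100$, it follows that $N\le\lceil\frac12\log\lambda\rceil\le\log\lambda/\log4$.

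Use the weights of Lemma S.1(i), with

$$q=\lambda^{-1/(2N)}\le\tfrac12,\qquad h=\min(L/2,10^{-4})\,q .$$

Then $s_N=1/2$. The two ranks are $\lfloor N/2\rfloor+1\le r_1$ and $\lceil N/2\rceil\le r_2$.

Let $\xi\sim\mathcal N(0,1)$ and $\boldsymbol e'\sim\mathcal N(\mathbf 0,\mathbf I/2)$ be independent of each other and of $\boldsymbol x$. Let $\boldsymbol v$ be the coordinate vector of the position occupied by $g_N$. Set

$$\boldsymbol x'=\boldsymbol x+s_N\xi\boldsymbol v,\qquad\boldsymbol e=\boldsymbol e'+s_N\xi\boldsymbol v .$$

The models $(\boldsymbol x,\boldsymbol e)$ and $(\boldsymbol x',\boldsymbol e')$ produce identical observations, and both satisfy (I).

In the second model the last factor is $(g_N+\xi)/\sqrt2$, with amplitude $\sqrt2s_N$, and the factor covariance is $\mathbf I+h\mathbf J'$. Its total signal variance is at most $2\lambda/3$, and no entry of its regression matrices is larger than in the first model. By (S.1), both models belong to $\mathcal P$. Formula (S.2) does not involve the amplitudes, so it applies to both.

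A closed walk from index 0 needs $2N$ steps to use the last edge. Hence $(\mathbf J^{2i})_{00}=(\mathbf J'^{\,2i})_{00}$ for $i<N$. For every $i$, both entries lie in $[0,4^i]$. By (S.2), Lemma S.1(i) and $h\le10^{-4}$,

$$|\operatorname{cov}(Tg_0-T'g_0,\,g_0)|\ge\frac12\Big\{\frac h{400N}-(2h)^{2N}\Big\}\ge\frac h{1600N}.$$

The first row of $\mathbf C_1-\mathbf C_1'$ thus has i.i.d. centered Gaussian entries with standard deviation at least $s_0h/(1600N)$. A standard Gaussian vector in $\mathbb R^n$ has expected length at least $\sqrt{2n/\pi}$. By the triangle inequality, the risks of any estimator under the two models sum to at least $\sqrt{2/\pi}\,h/(3200N)$.

This proves the bound in the spectral norm, and hence in the Frobenius norm. The first coordinates of $\boldsymbol x_1$ and $\boldsymbol x_1'$ agree, so the same argument applies to $\mathbf D_1$. □

**Proof of Theorem 4.** Consider a chain with $2h\le q$. Let $\mathcal I$ be a set of even indices, all at least some $j_0\ge2$. Put

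$$g=\sum_{j\in\mathcal I}\gamma_jg_j,\qquad V=\sum_{j\in\mathcal I}\gamma_j^2,\qquad\zeta=g-\operatorname{cov}(g,\boldsymbol x)\,\boldsymbol e .$$

The variable $\zeta$ is uncorrelated with $\boldsymbol y$, hence independent of it. The vector $\operatorname{cov}(\boldsymbol x_1,g)$ has squared length at most $s_{j_0}^2V$. So does $\operatorname{cov}(\boldsymbol x_2,g)=\mathbf M_2\operatorname{cov}(\boldsymbol x_1,g)$, by (S.1). Thus $\operatorname{var}(\zeta)\le(1+2s_{j_0}^2)V$.

Let $u$ be the first coordinate of $\boldsymbol c_1$ or of $\boldsymbol d_1$. Then $|\operatorname{cov}(u-\mathbb E(u\mid\boldsymbol y),\zeta)|=s_0V$. The Cauchy–Schwarz inequality gives

$$\operatorname{var}(u\mid\boldsymbol y)\ge\frac{s_0^2V}{1+2s_{j_0}^2}.$$

Given the data, the first row of the target is a known vector plus i.i.d. centered Gaussian errors of variance $\operatorname{var}(u\mid\boldsymbol y)$. Adding a fixed vector cannot decrease the expected length of a symmetric random vector. Every estimator therefore has risk at least

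$$\Big\{\frac{V}{2\pi(1+2s_{j_0}^2)}\Big\}^{1/2}.\tag{S.5}$$

For (a), use the weights of Lemma S.1(i), with $q=(4\mu/\lambda)^{1/(2N)}\le1/2$ and $h=\min(L/2,10^{-4})q$. This model belongs to $\mathcal P$, and $s_N^2=\mu$. By (S.3), $|\gamma_N|\ge h/(1600N)$. Apply (S.5) with $\mathcal I=\{N\}$ and $j_0=N$.

For (b), membership in the class follows from (S.1). Take $j_0=\lceil\log\lambda\rceil$, so that $s_{j_0}\le1$, and let $\mathcal I$ consist of the even integers in $[j_0,2j_0]$. For large $\lambda$, Lemma S.1(ii) applies throughout $\mathcal I$, and (S.3) gives

$$2|\gamma_j|\ge\frac1{400j^2}-2^{-j}\ge\frac1{800j^2}.$$

Hence $V\ge\kappa j_0^{-3}$, and (S.5) completes the proof. □

## S.2 Proofs of the Upper Bounds

**Proof of Proposition 1.** Write $(1+\cos\theta+\sin\theta)^{-1}=\omega_+(\theta)+\omega_-(\theta)$ on $[0,\pi/2]$, where both terms are Lipschitz, $\omega_+$ vanishes on $[0,\pi/6]$, and $\omega_-$ vanishes on $[\pi/3,\pi/2]$. For $|t|\le1$, set

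$$\phi_+(t)=\omega_+(\arccos|t|)\,(|t|+t),\qquad\phi_-(t)=\omega_-(\arcsin|t|)\,\big(\sqrt{1-t^2}+1-t\big).$$

Both functions vanish for $|t|\ge\sqrt3/2$, so their extensions by zero are Lipschitz.

For $z=z_{1\ell}$, we have $A_+z=P_2z=z-A_-z$. Also, $A_+^2z=\cos^2\theta_\ell\,z$ and $A_-^2z=\sin^2\theta_\ell\,z$. Consequently,

$$\phi_\pm(A_\pm)z=\omega_\pm(\theta_\ell)(\cos\theta_\ell\,z+P_2z).$$

Adding the two identities gives (3). □

The next proposition is the main step. Its bound uses only powers and derivatives up to order $m$, although the annihilating polynomials have degree $m+1$. This saving produces the sharp exponent.

**Proposition S.1.** *Let $A,A'$ be self-adjoint operators on a finite-dimensional real Hilbert space, let $w,w'$ be vectors, and let $m\ge1$. Suppose that $\chi(A)w=0$ and $\chi'(A')w'=0$, where $\chi,\chi'$ are two monic polynomials of degree $m+1$ whose roots lie in $[-1,1]$ and have the same sum. For a smooth function $F$, put*

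$$\delta=\max_{0\le j\le m}\|A^jw-A'^jw'\|,\qquad B_F=\max_{0\le j\le m}\ \sup_{|t|\le1}\frac{|F^{(j)}(t)|}{j!}.$$

*Then $\|F(A)w-F(A')w'\|\le100^mB_F\,\delta$.*

*Proof.* The spectral components of $w$ and $w'$ are supported on the roots of $\chi$ and $\chi'$, respectively. By symmetry, assume that the root set of $\chi$ has the larger diameter $a\le2$. Every root of either polynomial is within $a$ of the common mean $\bar t$ of the roots. If $a=0$, the difference to be bounded is $F(\bar t)(w-w')$, and the claim holds. Assume $a>0$.

*Step 1.* We show that

$$\|\chi(A')w'\|\le4^{m+1}(m+2)\,a\delta.\tag{S.6}$$

For this step, replace $A,A'$ by $(A-\bar tI)/a$ and $(A'-\bar tI)/a$, and rescale $\chi,\chi'$ to the corresponding monic polynomials. Their roots still lie in $[-1,1]$. Write $[f]=f(A)w$ and $[f]'=f(A')w'$. With $\delta_*=(2/a)^m\delta$,

$$\|[f]-[f]'\|\le|f|_1\delta_*\qquad\text{whenever }\deg f\le m.\tag{S.7}$$

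Take $f=\chi-\chi'$. The equal root sums give $\deg f\le m-1$, and $|f|_1\le2^{m+2}$. Put $\eta=\|[\chi]'\|=\|[f]'\|$.

Let $t_0,\dots,t_m$ be the roots of $\chi$, and let $\chi_j(t)=\chi(t)/(t-t_j)$, so that $|\chi_j|_1\le2^m$. Choose $i$ to minimize $\|[\chi_i]\|$, and call the minimum $\nu$. We claim that

$$\nu|f|_1\le2^m(m+1)\|[f]\|.\tag{S.8}$$

If $\chi$ has a repeated root, then $\nu=0$. Otherwise, expand $f=\sum_j\alpha_j\chi_j$. The vectors $[\chi_j]$ lie in distinct eigenspaces of $A$ and are orthogonal. Hence $|\alpha_j|\nu\le\|[f]\|$ for every $j$, which proves (S.8).

Now let $f_1(t)=(t-t_i)f(t)$. It has degree at most $m$, with $|f_1|_1\le2|f|_1$ and $\|[f_1]'\|\le2\eta$. Since $\chi_if_1=\chi f$, self-adjointness gives

$$\langle[\chi_i]',[f_1]'\rangle=\eta^2,\qquad\langle[\chi_i],[f_1]\rangle=0 .$$

Subtracting these identities and using (S.7) and (S.8), we obtain

$$\begin{aligned}\eta^2&=\langle[\chi_i]'-[\chi_i],[f_1]'\rangle+\langle[\chi_i],[f_1]'-[f_1]\rangle\\&\le2^{m+1}\delta_*\eta+2\nu|f|_1\delta_*\\&\le2^{m+1}\delta_*\big\{\eta+(m+1)(\eta+2^{m+2}\delta_*)\big\}.\end{aligned}$$

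This quadratic inequality implies $\eta\le2^{m+2}(m+2)\delta_*$. Multiplying by $a^{m+1}$ to undo the scaling proves (S.6).

*Step 2.* Return to the original scale and order the roots so that $t_m-t_0=a$. Newton's interpolation formula gives $F=H+G\chi$, where, in divided-difference notation,

$$H(t)=\sum_{j=0}^mF[t_0,\dots,t_j]\prod_{i<j}(t-t_i),\qquad G(t)=\frac{F[t_1,\dots,t_m,t]-F[t_0,\dots,t_{m-1},t]}a .$$

Every divided difference here has order at most $m$, so it is bounded by $B_F$ for $|t|\le1$. Thus $|H|_1\le2^{m+1}B_F$ and $|G|\le2B_F/a$ on $[-1,1]$. Finally,

$$F(A)w-F(A')w'=H(A)w-H(A')w'-G(A')\chi(A')w' .$$

By (S.6), its norm is at most $\{2^{m+1}+2\cdot4^{m+1}(m+2)\}B_F\delta\le100^mB_F\delta$. □

**Lemma S.2.** *Let $\phi$ be 1-Lipschitz on $\mathbb R$ with $|\phi|\le1$. There is an absolute constant $K$ such that:*

*(i) For every $\tau>0$, some smooth $F$ satisfies $|F-\phi|\le K/\tau$, $|F|\le1$ and $|F^{(j)}|\le\tau^{j-1}$ for all $j\ge1$.*

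*(ii) For every integer $d\ge1$, some polynomial $f$ of degree at most $d$ satisfies $|f|_1\le3^d$ and $|f-\phi|\le K/d$ on $[-1,1]$.*

*Proof.* This is the standard Jackson construction. Let $F$ be the convolution of $\phi$ with the probability density proportional to $\{\sin(\tau t/4)/t\}^4$. That density has first absolute moment $K/\tau$ and Fourier transform supported in $[-\tau,\tau]$. Hence $|F-\phi|\le K/\tau$, $|F|\le1$ and $|F'|\le1$.

Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function $G$ of exponential type $\tau$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|G'|\le\tau\sup_{\mathbb R}|G|$. Applying it repeatedly to $F'$ proves (i).

For (ii), take $\tau=d/e$ and let $f$ be the Taylor polynomial of $F$ at zero of degree $d$. The remainder on $[-1,1]$ is at most $\tau^d/(d+1)!\le1/(d+1)$, and $|f|_1\le1+e^\tau\le3^d$. □

From now on, $A$ is either population operator $A_\pm$. Let $\widetilde P_k$ be the projection onto the row space of $\widetilde{\mathbf X}_k$, and let $\widetilde A$ be the corresponding sample operator. Sample operators act on rows, and $\|\mathbf Z\|=\|\mathbf Z\|_F/\sqrt n$ for a sample matrix.

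For a vector $\boldsymbol v$ with entries in the span of $\boldsymbol x$, let $\mathcal S\boldsymbol v$ be the matrix of its $n$ realizations. Then $\mathbb E\|\mathcal S\boldsymbol v\|^2=\|\boldsymbol v\|^2$. Under (6), we also have $\mathbb E\|\widetilde{\mathbf X}_1\|\le2\sqrt\lambda$.

**Lemma S.3.** *In the setting of Theorem 2, every polynomial $f$ of degree at most $d$ satisfies*

$$\mathbb E\|f(\widetilde A)\widetilde{\mathbf X}_1-\mathcal Sf(A)\boldsymbol x_1\|\le|f|_1(L+2)^{d+1}\varepsilon\sqrt\lambda .$$

*Proof.* We have $P_2\boldsymbol x_1=\mathbf M_1\boldsymbol x_2$ and $P_1\boldsymbol x_2=\mathbf M_2\boldsymbol x_1$. Thus $A_\pm\boldsymbol x=\mathbf G_\pm\boldsymbol x$, where

$$\mathbf G_+=\begin{bmatrix}\mathbf 0&\mathbf M_1\\\mathbf M_2&\mathbf 0\end{bmatrix},\qquad\mathbf G_-=\begin{bmatrix}\mathbf I&-\mathbf M_1\\\mathbf M_2&-\mathbf I\end{bmatrix},\qquad\|\mathbf G_\pm\|_2\le L+1 .$$

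Dropping the sign, we get $\mathcal SA^j\boldsymbol x=\mathbf G^j\mathbf X$.

Put $\boldsymbol\Xi=\widetilde A\widetilde{\mathbf X}-\mathbf G\widetilde{\mathbf X}$. Up to sign, its two blocks are

$$\widetilde P_2(\widetilde{\mathbf X}_1-\mathbf M_1\widetilde{\mathbf X}_2)\quad\text{and}\quad\widetilde P_1(\widetilde{\mathbf X}_2-\mathbf M_2\widetilde{\mathbf X}_1).$$

By (I), the residual $\mathbf X_1-\mathbf M_1\mathbf X_2$ is independent of $\mathbf Y_2$, hence of $\widetilde P_2$. Its columns are i.i.d. and centered, with total variance at most $\lambda$. Therefore

$$\mathbb E\|\widetilde P_2(\mathbf X_1-\mathbf M_1\mathbf X_2)\|^2\le\lambda\,\mathbb E\operatorname{rank}(\widetilde{\mathbf X}_2)/n .$$

The other block is treated in the same way, and (6) gives $\mathbb E\|\boldsymbol\Xi\|\le(L+1)\varepsilon\sqrt\lambda$.

Since $\widetilde A$ commutes with left multiplication by $\mathbf G$,

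$$\widetilde A^j\widetilde{\mathbf X}-\mathbf G^j\mathbf X=\mathbf G^j(\widetilde{\mathbf X}-\mathbf X)+\sum_{i=0}^{j-1}\mathbf G^i\widetilde A^{j-1-i}\boldsymbol\Xi .$$

The expected norm is at most $(L+2)^{j+1}\varepsilon\sqrt\lambda$. Take the first block and sum over the coefficients of $f$. □

**Proof of Theorem 2.** By Proposition 1, the bounds for $\mathbf C_1$ follow from bounds on

$$\mathcal R=\lambda^{-1/2}\,\mathbb E\|\phi(\widetilde A)\widetilde{\mathbf X}_1-\mathcal S\phi(A)\boldsymbol x_1\|$$

for $(\phi,A)=(\phi_\pm,A_\pm)$. After dividing by an absolute constant, we may assume that $\phi$ satisfies the conditions of Lemma S.2.

(a) Lemmas S.2(ii) and S.3 give $\mathcal R\le K/d+3^d(L+2)^{d+1}\varepsilon$. Choose

$$d=\Big\lceil\frac{\log(1/\varepsilon)}{2\log(3L+6)}\Big\rceil .$$

The second term is then at most $K\sqrt\varepsilon$, so $\mathcal R\le K/\log(1/\varepsilon)$.

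(b) We first find annihilating polynomials. Put $r=\min(r_1,r_2)$ and

$$\chi_+(t)=\prod_{\ell=1}^r(t^2-\cos^2\theta_\ell),\qquad\chi_-(t)=\prod_{\ell=1}^r(t^2-\sin^2\theta_\ell).$$

If $r_1>r_2$, multiply $\chi_+$ by $t$ and $\chi_-$ by $t-1$. These factors account for any $z_{1\ell}$ with $\ell>r_2$, for which $A_+z_{1\ell}=0$ and $A_-z_{1\ell}=z_{1\ell}$. In either case, $\chi_\pm$ has degree $m+1$ and $\chi_\pm(A_\pm)\boldsymbol x_1=0$. Its root sum does not depend on the angles. The same construction with the sample angles annihilates $\widetilde{\mathbf X}_1$.

Next we place the population and the sample in one Hilbert space. The subspace

$$\mathcal K=\operatorname{span}\{A^j\boldsymbol x_1:0\le j\le m\}\subset\mathcal H^{p_1}$$

is invariant under $A$, and $\dim\mathcal K\le m+1\le np_1$. Let $\{\boldsymbol v_i\}$ be an orthonormal basis of $\mathcal K$, and put $\Gamma_{ij}=\langle\mathcal S\boldsymbol v_i,\mathcal S\boldsymbol v_j\rangle$. Then $\mathbb E\boldsymbol\Gamma=\mathbf I$. Gaussianity gives $\mathbb E(\boldsymbol v_i^\top\boldsymbol v_i)^2\le3$, so $\operatorname{var}(\Gamma_{ij})\le3/n$.

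The polar decomposition of $\mathcal S$ on $\mathcal K$ provides an isometry $\mathcal U:\mathcal K\to\mathbb R^{p_1\times n}$ whose distance from $\mathcal S$ in operator norm satisfies

$$\|\mathcal S-\mathcal U\|=\|\boldsymbol\Gamma^{1/2}-\mathbf I\|_2\le\|\boldsymbol\Gamma-\mathbf I\|_F,\qquad\mathbb E\|\boldsymbol\Gamma-\mathbf I\|_F\le2(m+1)\varepsilon.\tag{S.9}$$

Apply Proposition S.1 to the pairs $(\mathcal UA\mathcal U^*,\mathcal U\boldsymbol x_1)$ and $(\widetilde A,\widetilde{\mathbf X}_1)$. Every function $F$ satisfies $F(\mathcal UA\mathcal U^*)\mathcal U\boldsymbol x_1=\mathcal UF(A)\boldsymbol x_1$. Hence Lemma S.3 and (S.9) give $\mathbb E\delta\le K^m\varepsilon\sqrt\lambda$.

For $\tau\ge m$, the function in Lemma S.2(i) has

$$B_F\le\tau^{m-1}/m!\le\tau^{-1}(e\tau/m)^m .$$

We add the error from replacing $\phi$ by $F$, and use (S.9) once more to replace $\mathcal U$ by $\mathcal S$. This gives, for some $K_1=K_1(L)\ge2$,

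$$\mathcal R\le\frac K\tau+\frac\varepsilon\tau\Big(\frac{K_1\tau}m\Big)^m+4m\varepsilon .$$

If $\varepsilon\le K_1^{-m}$, we may take $\tau=m\varepsilon^{-1/m}/K_1\ge m$. The first two terms are then at most $K\varepsilon^{1/m}/m$. So is the third, because $m\varepsilon\le m2^{1-m}\varepsilon^{1/m}$.

(c) Let $\chi_0$ be the monic polynomial with a simple root at each distinct element of $\{0,\pm1,\pm\cos\theta_\ell,\pm\sin\theta_\ell\}$. Let $f$ be the Lagrange interpolant of $\phi$ at these points. Then $\chi_0(A)\boldsymbol x_1=0$ and $\phi(A)\boldsymbol x_1=f(A)\boldsymbol x_1$.

The function $\phi-f$ is Lipschitz on $[-1,1]$ and vanishes at the simple roots of $\chi_0$. Hence $|\phi-f|\le K'|\chi_0|$ there, with $K'$ depending only on the roots. It follows that

$$\|\phi(\widetilde A)\widetilde{\mathbf X}_1-\mathcal S\phi(A)\boldsymbol x_1\|\le\|f(\widetilde A)\widetilde{\mathbf X}_1-\mathcal Sf(A)\boldsymbol x_1\|+K'\|\chi_0(\widetilde A)\widetilde{\mathbf X}_1-\mathcal S\chi_0(A)\boldsymbol x_1\| .$$

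Lemma S.3 bounds the expectation of both terms.

Finally, the Frobenius risk of $\widetilde{\mathbf D}_1$ exceeds that of $\widetilde{\mathbf C}_1$ by at most $\varepsilon$. Each of the three bounds absorbs this term. □

**Proof of Theorem 3.** The lower bound is Theorem 1.

For the upper bound, the condition $4r_k\le\min(n,p_k)$ makes the denominator in (4) at least $np_k/2$. Hence $\beta_k\le2\sigma_{r_k+1}^2(\mathbf Y_k)$. By Weyl's inequality, $\sigma_{r_k+1}(\mathbf Y_k)\le\|\mathbf E_k\|_2$, so $\|\widetilde{\mathbf X}_k-\mathbf Y_k\|_2\le\sqrt2\|\mathbf E_k\|_2$.

A standard Gaussian $p_k\times n$ matrix has expected spectral norm at most $\sqrt n+\sqrt{p_k}$ (Davidson and Szarek, 2001). Since $\widetilde{\mathbf X}_k-\mathbf X_k$ has rank at most $2r_k$,

$$\mathbb E\|\widetilde{\mathbf X}_k-\mathbf X_k\|_F\le(1+\sqrt2)\sqrt{2r_k}\,(\sqrt n+\sqrt{p_k}).$$

Thus (6) holds with $\varepsilon=K\sqrt{\max(r_1,r_2)/\lambda}$. The rank conditions give both $\varepsilon\le K\sqrt{m/\lambda}$ and $\varepsilon\le K\lambda^{-1/4}$.

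Let $K_2$ be sufficiently large in terms of $L$ and $\kappa_0$. If $\lambda\ge K_2^m$, Theorem 2(b) bounds the risk by $K\lambda^{-1/(2m)}/m\le K\Psi_m(\lambda)$.

Otherwise, $j=\lceil\log\lambda/\log K_2\rceil$ is at most $m$, and

$$\Psi_m(\lambda)\ge K_2^{-1/2}/j\ge\kappa/\log\lambda .$$

Theorem 2(a) then bounds the risk by $K/\log\lambda\le K\Psi_m(\lambda)$. □
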